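# Sampling error distribution for the ensemble Kalman filter with measurement errors, small ensembles and several time steps

Claude

*Autonomous unpublished manuscript*

**Abstract** The ensemble Kalman filter (EnKF) estimates the forecast mean and covariance from a small sample, so its output is random even when the data are fixed. Kovalenko, Mannseth and Nævdal found the distribution of the Euclidean norm of the resulting error for a single update, assuming exact measurements, an exact ensemble mean, and more members than measurements. We remove these restrictions for linear Gaussian models. For a single update with any positive definite measurement error covariance and at least two members, we obtain the law of the error vector from a closed-form density. The characteristic function of the squared norm is then a triple integral of an elementary function. Singular covariances are allowed if the ensemble size exceeds the number of exact measurements by at least two. This case contains the earlier theorem and corrects its number of degrees of freedom. For the EnKF with perturbed data, model errors and positive definite measurement error covariances, we obtain the characteristic function after any number of steps as a limit of damped integrals. Their dimension has a bound that is exponential in the number of steps but independent of the sizes of the state, the data and the ensemble.

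## 1 Introduction

Forecasts of reservoirs, oceans and the atmosphere rely on models with uncertain states and parameters. Data assimilation reduces this uncertainty by conditioning the model on measurements as they arrive. We consider the linear Gaussian problem

$$\theta_k=F_k\theta_{k-1}+\varepsilon_k^m,\qquad d_k=H_k\theta_k+\varepsilon_k^d,\qquad k=1,\dots,N_t,$$

where $\theta_k\in\mathbb R^M$ and $d_k\in\mathbb R^{N_d}$. The vectors $\theta_0\sim\mathcal N(\theta_0^a,C_0^a)$, $\varepsilon_k^m\sim\mathcal N(0,C_k^m)$ and $\varepsilon_k^d\sim\mathcal N(0,R_k)$ are independent. The posterior mean $\theta_k^a$ and covariance $C_k^a$ are given by the Kalman filter:

$$\begin{gathered}\theta_k^f=F_k\theta_{k-1}^a,\qquad C_k^f=F_kC_{k-1}^aF_k^T+C_k^m,\qquad K_k=C_k^fH_k^T(H_kC_k^fH_k^T+R_k)^{-1},\\ \theta_k^a=\theta_k^f+K_k(d_k-H_k\theta_k^f),\qquad C_k^a=(I-K_kH_k)C_k^f.\end{gathered}\tag{1}$$

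For large systems the covariances cannot be stored. The EnKF [4, 8] instead starts from $N_e$ independent draws $\theta_{i,0}^a$ from the initial distribution and computes

$$\theta_{i,k}^f=F_k\theta_{i,k-1}^a+\varepsilon_{i,k}^m,\qquad \theta_{i,k}^a=\theta_{i,k}^f+\tilde K_k(d_{i,k}-H_k\theta_{i,k}^f).\tag{2}$$

Here $\varepsilon_{i,k}^m\sim\mathcal N(0,C_k^m)$ and $d_{i,k}\sim\mathcal N(d_k,R_k)$ are drawn independently. The gain $\tilde K_k$ is that of Eq. 1, with $C_k^f$ replaced by the unbiased sample covariance of the forecast members. We regard the data as fixed and study the sampling error $\bar\theta_k^a-\theta_k^a$, where the bar denotes the ensemble mean.

Most results on this error are approximations or bounds. Expansions for large ensembles are given in [9, 19], and random matrix approximations for small ensembles in [21]. Non-asymptotic bounds in terms of an effective dimension are proved in [1], and bounds uniform in time in [5]. In [6, 7], the sample covariances are described by non-central $\chi^2$ and Wishart transitions, which leads to time-uniform moment bounds.

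A single update is also related to ridge regression with a random design. The law of the ridge estimator is approximated in high dimension in [11]. In [17] it is written as an integral over Wishart matrices, which is evaluated for zero penalty.

The closest work is that of Kovalenko, Mannseth and Nævdal. They found the exact distribution of an energy norm [15] and of the Euclidean norm [16, Theorem 2] of the error after one update. They assumed $R=0$, $N_e>N_d+1$ and $\bar\theta^f=\theta^f$, and named measurement errors and several time steps as open directions. Their argument rests on the inverse Wishart distribution, which is no longer available once $R$ is added to the sample covariance. We know of no later exact formula for the multivariate problem with $R\ne0$.

This paper treats both directions. Theorems 1 and 2 give the distribution after one update for any $R\ge0$, provided $HC^fH^T>0$ and $N_e>\dim\ker R+1$. For $R>0$ the last condition is just $N_e\ge2$, however many measurements there are. The errors in the ensemble mean and in the perturbed data are included. Theorem 3 gives the distribution for the filter in Eq. 2 after $N_t$ steps, provided all $R_k>0$.

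Several of the tools are borrowed. Computing the density of the root of a random equation from a conditional expected Jacobian is the Kac–Rice idea, used for estimators in [2, 13, 20]. Anticommuting variables and orthogonal invariance were used in [18] to reduce Wishart eigenvalue densities to low-dimensional integrals. Representing a rational matrix function by a larger linear system is the linearization method described in [12].

Section 2 collects auxiliary results. Section 3 derives the three theorems, each stated at the end of its proof. Section 4 contains analytical examples, and Section 5 discusses what remains open.

## 2 Some properties of Wishart matrices and Gaussian integrals

Throughout, $n=N_e-1\ge1$ and $p=N_d$. We write $W_p(m,\Sigma)$ for the law of $YY^T$, where $Y$ has $m$ independent $\mathcal N(0,\Sigma)$ columns. Singular cases are allowed.

**A Wishart matrix acting on a vector.** Let $nS=YY^T\sim W_p(n,\Sigma)$ with $\Sigma>0$. Fix $w\neq0$ and put

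$$v=Sw,\qquad a=w^T\Sigma w,\qquad b=w^Tv,\qquad \Sigma_w=\Sigma-\Sigma ww^T\Sigma/a .$$

The following decomposition is standard; compare [3]. The vector $x=Y^Tw/\sqrt a$ is standard normal. It is independent of $Y-\Sigma wx^T/\sqrt a$, whose columns are independent $\mathcal N(0,\Sigma_w)$.

Multiply $Y$ on the right by an orthogonal matrix that depends only on $x$ and has first column $x/\|x\|$. This gives $nS=yy^T+W$ with $y=\|x\|\Sigma w/\sqrt a+h$, where $\|x\|$, $h\sim\mathcal N(0,\Sigma_w)$ and $W\sim W_p(n-1,\Sigma_w)$ are independent. Since $h^Tw=0$ and $Ww=0$,

$$b=\frac an\|x\|^2,\qquad v=\frac ba\Sigma w+\sqrt{\frac bn}\,h,\qquad S=\frac{vv^T}{b}+\frac Wn .\tag{3}$$

In particular, $W$ is independent of $v$. For $\Sigma=I$, the density of $v$ is the product of a scaled $\chi_n^2$ density along $w$ and a conditional normal density orthogonal to $w$. A linear change of variables then gives, for general $\Sigma$, the density

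$$c\,a^{-\frac{n-1}2}b^{\frac{n-p-1}2}\exp\Big(-\frac{n\,v^T\Sigma^{-1}v}{2b}\Big)\mathbf 1_{\{b>0\}},\qquad c=\frac{(n/2)^{(n+p-1)/2}}{\pi^{(p-1)/2}\,\Gamma(n/2)\sqrt{\det\Sigma}} .\tag{4}$$

**Expected determinants.** For a fixed matrix $U$ and $z\sim\mathcal N(0,\Pi)$,

$$\mathbb E\det(U+zz^T/n)=\det U+\operatorname{tr}(\Pi\operatorname{adj}U)/n=(1+\partial_t/n)\det(U+t\Pi)\big|_{t=0}.$$

Applying this to one column at a time, we obtain for $W\sim W_p(n-1,\Pi)$

$$\mathbb E\det(U+W/n)=\mathcal L\{\det(U+t\Pi)\},\qquad \mathcal L=(1+\partial_t/n)^{n-1}\big|_{t=0}.\tag{5}$$

Thus $\mathcal L$ replaces $t^j$ by $(n-1)(n-2)\cdots(n-j)/n^j$.

A block version is needed for several time steps. For antisymmetric matrices $U,V$ of equal order, define

$$\operatorname{pf}(U,V)=\sum_{J}\operatorname{Pf}(U_J)\operatorname{Pf}(V_J).$$

The sum runs over index sets $J$ of even size, $U_J$ is the corresponding principal submatrix, and the empty Pfaffian is 1. This relative Pfaffian satisfies $\operatorname{pf}(U,V)^2=\det(I-UV)$ [14].

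Let $\Omega=\begin{pmatrix}0&I_q\\-I_q&0\end{pmatrix}$ and let $\mathbf t$ be a variable antisymmetric matrix of order $2q$. Let $\partial_{\mathbf t}$ be the antisymmetric matrix with entries $\partial/\partial t_{jl}$ for $j<l$. If $W$ is Wishart with $m$ degrees of freedom and scale matrix $\Pi$, then

$$\mathbb E\operatorname{pf}(U,V+\Omega\otimes W/n)=\operatorname{pf}(\Omega,\partial_{\mathbf t}/n)^m\operatorname{pf}(U,V+\mathbf t\otimes\Pi)\big|_{\mathbf t=0}.\tag{6}$$

To prove this, let $\psi=(\psi_1,\dots,\psi_{2q})$ be blocks of generators of an exterior algebra. We have $\exp(\frac12\psi^TV\psi)=\sum_J\operatorname{Pf}(V_J)\psi_J$, where $\psi_J$ is the ordered product of the generators in $J$. Hence $\operatorname{pf}(U,V)$ is a linear functional of this exponential.

Adding $\Omega\otimes zz^T/n$ to $V$ multiplies the exponential by $\sum_J\operatorname{Pf}(\Omega_J/n)\prod_{j\in J}z^T\psi_j$. By Wick's formula, the expectation of this factor is $\operatorname{pf}(\Omega,\Xi/n)$, where $\Xi_{jl}=\psi_j^T\Pi\psi_l$. The $m$ independent columns give the $m$th power. Finally, $\partial/\partial t_{jl}$ acts on $\exp(\frac12\psi^T(\mathbf t\otimes\Pi)\psi)$ as multiplication by $\Xi_{jl}$. This proves Eq. 6.

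**Gaussian integrals.** Let $y\sim\mathcal N(\mu,V)$ with $V\ge0$, and let $A$ be complex symmetric with $\operatorname{Re}A\ge0$. Put $\hat\mu=(I+2VA)^{-1}\mu$ and $\hat V=(I+2VA)^{-1}V$. Completing the square and continuing analytically gives

$$\mathcal G(A):=\mathbb E\,e^{-y^TAy}=\det(I+2VA)^{-1/2}e^{-\mu^TA\hat\mu}.\tag{7}$$

The root of the determinant is the product of the principal roots of the eigenvalues, whose real parts are at least 1. For symmetric $A_1,\dots,A_m$,

$$\mathbb E\Big[e^{-y^TAy}\prod_{j=1}^my^TA_jy\Big]=\partial_{u_1}\cdots\partial_{u_m}\,\mathcal G\Big(A-\sum_ju_jA_j\Big)\Big|_{u=0}.\tag{8}$$

For $m=2$ this equals $\mathcal G(A)\langle A_1,A_2\rangle$, where

$$\langle A_1,A_2\rangle=\prod_{j=1}^2\big(\operatorname{tr}(A_j\hat V)+\hat\mu^TA_j\hat\mu\big)+2\operatorname{tr}(A_1\hat VA_2\hat V)+4\hat\mu^TA_1\hat VA_2\hat\mu .\tag{9}$$

**Integrals over a quadric.** Let $b$ be a non-constant real polynomial of degree at most two on $\mathbb R^N$, and let $g$ be a Schwartz function. For all real $\beta$, with at most one exception that depends only on $b$,

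$$\int_{\{b=\beta\}}\frac{g\,d\sigma}{\|\nabla b\|}=\frac1{2\pi}\lim_{L\to\infty}\int_{-L}^{L}e^{-i\omega\beta}\int g(x)e^{i\omega b(x)}\,dx\,d\omega ,\tag{10}$$

where $\sigma$ is surface measure. Indeed, by the coarea formula, the left side is an integrable function of $\beta$ with Fourier transform $\int ge^{i\omega b}dx$. By Dini's test, it suffices to show that this function is differentiable.

After an affine change of variables, either $b=x_1+b_2(x')$ with $x=(x_1,x')$, or $b=b_0+b_2(x)$, where $b_2$ is a quadratic form. Up to a constant factor, the left side is then, respectively,

$$\int g(\beta-b_2(x'),x')\,dx'\qquad\text{or}\qquad|\beta-b_0|^{\frac N2-1}\int_{\{b_2=\operatorname{sign}(\beta-b_0)\}}g\big(|\beta-b_0|^{1/2}x\big)\frac{d\sigma}{\|\nabla b_2\|}.$$

The last measure has polynomial growth, because $\|\nabla b_2\|\ge2/\|x\|$ on the quadric. Both expressions may therefore be differentiated under the integral, the second for $\beta\ne b_0$.

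## 3 Distribution of the sampling error

We begin with one update and omit the time index. The forecast members are independent $\mathcal N(\theta^f,C)$, and the perturbed data are drawn independently from $\mathcal N(d,R)$. Either sample may be shifted so that its mean is exact. Then

$$m=\bar\theta^f-\theta^f\sim\mathcal N(0,\alpha_fC),\qquad \eta=\bar d-d\sim\mathcal N(0,\alpha_dR),\qquad n\tilde C\sim W_M(n,C)\tag{11}$$

are independent, with $\alpha_f,\alpha_d\in\{0,1/N_e\}$. The ordinary EnKF has $\alpha_f=\alpha_d=1/N_e$. The setting of [16] is $\alpha_f=0$ and $R=0$.

Put $\Sigma=HCH^T$, $\delta_0=d-H\theta^f$ and $\delta=\bar d-H\bar\theta^f=\delta_0+\eta-Hm$. We assume

$$\Sigma>0,\qquad N_e>\dim\ker R+1,\qquad P(\delta=0)=0 .\tag{12}$$

If the last condition fails, the sampling error is zero. If $R>0$, the first condition is no restriction. In that case we may transform the data so that $R=I$ and $\Sigma$ is diagonal. Components with $\Sigma_{jj}=0$ then affect neither filter and can be deleted.

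### 3.1 Distribution of the error vector

Define

$$\begin{gathered}S=H\tilde CH^T,\qquad w=(S+R)^{-1}\delta,\qquad w_0=(\Sigma+R)^{-1}\delta_0,\\ B=CH^T\Sigma^{-1},\qquad C_\perp=C-B\Sigma B^T,\end{gathered}$$

and regard

$$v=\delta-Rw,\qquad a=w^T\Sigma w,\qquad b=w^Tv,\qquad r=\eta-R(w-w_0)\tag{13}$$

as functions of $(w,\delta,\eta)$. Write $n\tilde C=XX^T$ with independent $\mathcal N(0,C)$ columns, and let $Y=HX$.

For fixed $\delta\ne0$, the subspace $\{x:Rx\in\mathbb R\delta\}$ has dimension at most $\dim\ker R+1\le n$. Hence $Y^T$ is almost surely injective on it. It follows that $S+R$ is invertible. It also follows that $b=w^TSw>0$, since $b=0$ would imply $Y^Tw=0$ and $Rw=\delta$.

As in [15, 16], we regress the state on its observed part. The matrix $X_\perp=X-BY$ has independent $\mathcal N(0,C_\perp)$ columns, and $m_\perp=m-BHm\sim\mathcal N(0,\alpha_fC_\perp)$. These two are independent of each other and of $(Y,Hm,\eta)$. Since $Sw=v$,

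$$\tilde K\delta=B(\delta-Rw)+X_\perp Y^Tw/n,\qquad K\delta_0=B(\delta_0-Rw_0).$$

Therefore

$$\bar\theta^a-\theta^a=m+\tilde K\delta-K\delta_0=Br+m_\perp+X_\perp Y^Tw/n .$$

Because $\|Y^Tw\|^2=nb$, we obtain

$$\bar\theta^a-\theta^a\mid(w,Hm,\eta)\ \sim\ \mathcal N\big(Br,\ (\alpha_f+b/n)\,C_\perp\big).\tag{14}$$

It remains to find the law of $w$ given $\delta$. For $t>0$ put $G_t=(R+t\Sigma)^{-1}$ and $D(t)=\det(R+t\Sigma)$, and introduce three quadratic forms in $(w,\delta)$:

$$Q_1=w^T\Sigma G_tRw,\qquad Q_2=\delta^TG_t\delta-\delta^Tw,\qquad Q_3=\delta^TG_t\Sigma w .$$

The identity $G_tR=I-tG_t\Sigma$ gives

$$a-t\,w^T\Sigma G_t\Sigma w=Q_1,\qquad v^TG_t\Sigma w=Q_3-Q_1,\qquad b+v^TG_tv=Q_2+2tQ_3-tQ_1 .$$

The matrix $R+vv^T/b+t\Sigma_w$ differs from $R+t\Sigma$ by a matrix of rank at most two. For $ab\ne0$, the determinant lemma yields

$$\begin{aligned}ab\det\Big(R+\frac{vv^T}b+t\Sigma_w\Big)&=D(t)\big[(Q_2+2tQ_3-tQ_1)Q_1+t(Q_3-Q_1)^2\big]\\&=D(t)\big[Q_1Q_2+tQ_3^2\big].\end{aligned}\tag{15}$$

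The last expression is thus a polynomial in $t$ of degree at most $p$. Interpolation at $p+1$ positive nodes shows that its coefficients are quartic polynomials in $(w,\delta)$. We may therefore define the polynomial

$$Q(w,\delta)=\mathcal L\big\{D(t)\,[Q_1Q_2+tQ_3^2]\big\}.\tag{16}$$

By Eqs. 3, 5 and 15, for a *fixed* vector $w\ne0$,

$$\mathbb E\big[\det(S+R)\mid Sw=\delta-Rw\big]=\frac{Q(w,\delta)}{ab}.\tag{17}$$

In particular, $Q\ge0$ where $b>0$. Multiplying Eq. 17 by the density in Eq. 4 gives

$$f(w\mid\delta)=c\,Q(w,\delta)\,a^{-\frac{n+1}2}\,b^{\frac{n-p-3}2}\exp\Big(-\frac{n\,v^T\Sigma^{-1}v}{2b}\Big)\mathbf 1_{\{b>0\}} .\tag{18}$$

We claim that this is the required density. Let $g_1,g_2\ge0$ be measurable. The substitution $\delta=(S+R)w$ and Tonelli's theorem give

$$\begin{aligned}\int g_1(\delta)\,\mathbb E\,g_2\big((S+R)^{-1}\delta\big)\,d\delta&=\int g_2(w)\,\mathbb E\big[g_1(Sw+Rw)\det(S+R)\big]\,dw\\&=\iint g_1(\delta)g_2(w)f(w\mid\delta)\,dw\,d\delta .\end{aligned}$$

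So $\mathbb E\,g_2((S+R)^{-1}\delta)=\int g_2(w)f(w\mid\delta)\,dw$ for almost every $\delta$.

Now fix any $\delta_*\neq0$, and take $g_2$ continuous with compact support in $\{w:b(w,\delta_*)>0\}$. Both sides are continuous in $\delta$ near $\delta_*$, so they agree at $\delta_*$. Since $b>0$ almost surely, such functions determine the law of $w$. We have proved the following.

**Theorem 1** *Assume Eqs. 11 and 12. Given $(Hm,\eta)$, the vector $w=(H\tilde CH^T+R)^{-1}\delta$ has the density $f(w\mid\delta)$ in Eq. 18, and the sampling error has the conditional distribution in Eq. 14. In particular, if $\alpha_f=\alpha_d=0$ and $\xi\sim\mathcal N(0,C_\perp)$, then*

$$P\big(\|\bar\theta^a-\theta^a\|^2<\varepsilon\big)=\int f(w\mid\delta)\,P\Big(\big\|BR(w_0-w)+\sqrt{b/n}\;\xi\big\|^2<\varepsilon\Big)\,dw .\tag{19}$$

### 3.2 Distribution of the Euclidean norm

The integral in Eq. 19 has dimension $N_d$, and random means add further variables. We now reduce the dimension to three. Let

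$$\Phi(s)=\mathbb E\exp\big(-s\|\bar\theta^a-\theta^a\|^2\big),\qquad\operatorname{Re}s\ge0 .$$

Write $\varphi_V$ for the $\mathcal N(0,V)$ density, and let $\gamma(\kappa)=n^{n+1}\kappa^ne^{-n\kappa}/n!$. We have

$$(v-\kappa\Sigma w)^T\Sigma^{-1}(v-\kappa\Sigma w)=v^T\Sigma^{-1}v-2\kappa b+\kappa^2a .$$

In the product $\gamma(\kappa)\varphi_{b\Sigma/n}(v-\kappa\Sigma w)$, the cross term therefore cancels the factor $e^{-n\kappa}$. Also,

$$\int_0^\infty\kappa^ne^{-na\kappa^2/(2b)}d\kappa=\tfrac12\Gamma\big(\tfrac{n+1}2\big)\Big(\frac{2b}{na}\Big)^{\frac{n+1}2},\qquad n!=\frac{n\,2^{n-1}}{\sqrt\pi}\,\Gamma\big(\tfrac n2\big)\Gamma\big(\tfrac{n+1}2\big).$$

Comparison with Eq. 18 shows that, for $b>0$,

$$f(w\mid\delta)=\frac{Q(w,\delta)}{b^2}\int_0^\infty\gamma(\kappa)\,\varphi_{b\Sigma/n}\big(\delta-(R+\kappa\Sigma)w\big)\,d\kappa .\tag{20}$$

Here $\kappa$ rescales the forecast covariance, much as the effective regularization does in the asymptotic theory of ridge regression [11].

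Write $\eta=(\alpha_dR)^{1/2}z_1$ and $Hm=(\alpha_f\Sigma)^{1/2}z_2$, with $z_1,z_2$ independent and standard normal. Put $x=(z_1,z_2,w)\in\mathbb R^{3p}$. For $\kappa,\beta>0$, let $\pi_{\kappa,\beta}(x)$ be the nondegenerate Gaussian density under which $z_1,z_2$ keep their law and

$$w\mid(z_1,z_2)\sim\mathcal N\Big(G_\kappa\delta,\ \frac\beta nG_\kappa\Sigma G_\kappa\Big).\tag{21}$$

By Eq. 20, the true density of $x$ is

$$\mathbf 1_{\{b>0\}}\,\frac{Q}{b^2}\int_0^\infty\frac{\gamma(\kappa)}{D(\kappa)}\,\pi_{\kappa,b(x)}(x)\,d\kappa .$$

Next, put

$$\tau=\alpha_f+\beta/n,\qquad N_\beta=sB^T(I+2s\tau C_\perp)^{-1}B,\qquad g_{\kappa,\beta}(x)=Q\,e^{-r^TN_\beta r}\,\pi_{\kappa,\beta}(x).$$

Diagonalizing $C_\perp$ shows that $\operatorname{Re}N_\beta\ge0$, so $g_{\kappa,\beta}$ is a Schwartz function. Apply Eq. 7 to the conditional law in Eq. 14, and then use the coarea formula for $b(x)$. This gives

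$$\Phi(s)=\int_0^\infty\!\!\int_0^\infty\frac{\gamma(\kappa)}{\beta^2D(\kappa)\det(I+2s\tau C_\perp)^{1/2}}\int_{\{b=\beta\}}\frac{g_{\kappa,\beta}\,d\sigma}{\|\nabla b\|}\;d\beta\,d\kappa .\tag{22}$$

The integral converges absolutely, since the integrand is dominated by its nonnegative value at $s=0$.

The polynomial $b(x)$ has degree at most two and is non-constant by Eq. 12. Hence Eq. 10 expresses the surface integral through $\int g_{\kappa,\beta}e^{i\omega b}dx$, which is a Gaussian integral.

To evaluate it, let $y=(w,\delta,r)$. Under $\pi_{\kappa,\beta}$ this vector is Gaussian, with mean $\mu$ and covariance $V$ determined by Eqs. 13 and 21. Define symmetric matrices of order $3p$ by

$$y^TAy=r^TN_\beta r-i\omega\,w^T(\delta-Rw),\qquad y^TA_jy=Q_j,\quad j=1,2,3 .$$

Then Eqs. 7–9 and 16 give

$$\int g_{\kappa,\beta}\,e^{i\omega b}\,dx=\mathcal G(A)\,\mathcal L\Big\{D(t)\big[\langle A_1,A_2\rangle+t\langle A_3,A_3\rangle\big]\Big\}=:\mathcal I_s(\kappa,\beta,\omega).\tag{23}$$

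No integration remains in $\mathcal I_s$. Substituting in Eq. 22 and using the inversion formula of Gil-Pelaez [10], we obtain the following.

**Theorem 2** *Assume Eqs. 11 and 12. For $\operatorname{Re}s\ge0$,*

$$\Phi(s)=\frac1{2\pi}\int_0^\infty\!\!\int_0^\infty\frac{\gamma(\kappa)}{\beta^2D(\kappa)\det\big(I+2s(\alpha_f+\beta/n)C_\perp\big)^{1/2}}\int_{-\infty}^{\infty}e^{-i\omega\beta}\,\mathcal I_s(\kappa,\beta,\omega)\,d\omega\,d\beta\,d\kappa ,\tag{24}$$

*where $\mathcal I_s$ is the elementary function in Eq. 23. The inner integral is a symmetric improper integral, and the two outer integrals converge absolutely. At every continuity point $\varepsilon$,*

$$P\big(\|\bar\theta^a-\theta^a\|^2<\varepsilon\big)=\frac12-\frac1\pi\int_0^\infty\operatorname{Im}\big[e^{-iu\varepsilon}\,\Phi(-iu)\big]\frac{du}u ,\tag{25}$$

*the integral being improper.*

The squared norm is a rational function of Gaussian variables. Unless it is constant, it has no atoms, and Eq. 25 holds for every $\varepsilon$. For any fixed matrix $F$, the same proof gives the distribution of $\|F(\bar\theta^a-\theta^a)\|$ on replacing $B$ by $FB$ and $C_\perp$ by $FC_\perp F^T$.

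### 3.3 Distribution after several time steps

Assume now that all $R_k>0$. One case follows directly from Theorem 2. A square root filter [22] updates the ensemble so that its mean and sample covariance obey the Kalman analysis equations exactly. Without model errors, they obey the forecast equations too. The final ensemble mean is then the posterior mean of $F_{N_t}\cdots F_1\theta_0$ for the Gaussian prior with the initial sample mean and covariance.

The error of this filter is thus $F_{N_t}\cdots F_1$ times the error of a single update of $\theta_0$. In that update, $H$ stacks the matrices $H_kF_k\cdots F_1$, $R=\operatorname{diag}(R_1,\dots,R_{N_t})$, and $\alpha_d=0$. The triple integral therefore applies for every $N_t$.

The filter in Eq. 2 has no such reduction, and its members are in general dependent and non-Gaussian after the first update. We treat it by writing the entire run as one linear system.

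Collect all random input of member $i$ in a vector $z_i$ whose last entry is 1 and whose other entries are independent standard normal. There are deterministic matrices such that

$$\theta_{i,0}^a=L_0z_i,\qquad\varepsilon_{i,k}^m=E_k^mz_i,\qquad d_{i,k}=E_k^dz_i .$$

Let $\Pi=\operatorname{diag}(1,\dots,1,0)$. The sample covariance of the $z_i$ is $\mathsf S=ZZ^T/n$, where $Z$ has $n$ independent $\mathcal N(0,\Pi)$ columns and is independent of the Gaussian vector $\bar z$.

By induction, $\theta_{i,k}^a=L_kz_i$, where $L_k$ depends only on $\mathsf S$. Indeed, put $L^f=F_kL_{k-1}+E_k^m$, so that the forecast sample covariance is $L^f\mathsf S(L^f)^T$. By Eq. 2, $y=L_kx$ is the unique solution of

$$y=L^f\big(x+\mathsf S(L^f)^T\zeta\big),\qquad\zeta=H_k^TR_k^{-1}(E_k^dx-H_ky).\tag{26}$$

We construct deterministic matrices such that, for every $\mathsf S\ge0$,

$$L_k=\mathsf D_k+\mathsf B_k\mathbf S_k(I+\mathsf J_k\mathbf S_k)^{-1}\mathsf G_k,\qquad\det(I+\mathsf J_k\mathbf S_k)>0,\qquad\mathbf S_k=I_{2^k-1}\otimes\mathsf S .\tag{27}$$

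For $k=0$, take $\mathsf D_0=L_0$ and let the other matrices be empty. Suppose Eq. 27 holds at step $k-1$. Then $L^f$ has the same form, with

$$\mathsf D=F_k\mathsf D_{k-1}+E_k^m,\quad\mathsf B=F_k\mathsf B_{k-1},\quad\mathsf J=\mathsf J_{k-1},\quad\mathsf G=\mathsf G_{k-1},\quad\mathbf S=\mathbf S_{k-1}.$$

Its transpose is $\mathsf D^T+\mathsf G^T\mathbf S(I+\mathsf J^T\mathbf S)^{-1}\mathsf B^T$. Hence the first relation in Eq. 26 is equivalent to

$$\begin{aligned}u_1&=\mathsf B^T\zeta-\mathsf J^T\mathbf Su_1,&u_2&=\mathsf D^T\zeta+\mathsf G^T\mathbf Su_1,\\u_3&=\mathsf G(x+\mathsf Su_2)-\mathsf J\mathbf Su_3,&y&=\mathsf D(x+\mathsf Su_2)+\mathsf B\mathbf Su_3 .\end{aligned}$$

Put $u=(u_1,u_2,u_3)$ and $\mathsf N=(\mathsf B\ \ \mathsf D\ \ 0)^TH_k^TR_k^{-1}$. Eliminating $\zeta$ gives $y=\mathsf D_kx+\mathsf B_k\mathbf S_ku$ and $(I+\mathsf J_k\mathbf S_k)u=\mathsf G_kx$, where

$$\begin{gathered}\mathsf D_k=\mathsf D,\qquad\mathsf B_k=(0\ \ \mathsf D\ \ \mathsf B),\\ \mathsf J_k=\begin{pmatrix}\mathsf J^T&0&0\\-\mathsf G^T&0&0\\0&-\mathsf G&\mathsf J\end{pmatrix}+\mathsf NH_k\mathsf B_k,\qquad\mathsf G_k=\begin{pmatrix}0\\0\\\mathsf G\end{pmatrix}+\mathsf N(E_k^d-H_k\mathsf D).\end{gathered}\tag{28}$$

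If $x=0$, uniqueness in Eq. 26 forces $y=0$ and $\zeta=0$. Then $u_1$, $u_2$ and $u_3$ vanish in turn. So $\det(I+\mathsf J_k\mathbf S_k)$ has no zero on the convex set $\{\mathsf S\ge0\}$. It equals 1 at $\mathsf S=0$ and is therefore positive. This proves Eq. 27.

Now take $k=N_t$, drop this index, and put $q=2^{N_t}-1$. With $\mathbf Z=I_q\otimes Z$ and $\mathsf M=nI_{qn}+\mathbf Z^T\mathsf J\mathbf Z$, Eq. 27 becomes

$$\bar\theta^a=\mathsf D\bar z+\mathsf B\mathbf Zx_*,\qquad\mathsf Mx_*=\mathbf Z^T\mathsf G\bar z,\qquad\det\mathsf M=n^{qn}\det(I+\mathsf J\mathbf S)>0 .$$

Let $g(x)=\exp(-s\|\mathsf D\bar z-\theta^a+\mathsf B\mathbf Zx\|^2)$ with $\operatorname{Re}s\ge0$. For $\rho>0$, consider

$$\frac{\det\mathsf M}{(2\pi)^{qn}}\iint g(x_1)\exp\Big(ix_2^T(\mathsf Mx_1-\mathbf Z^T\mathsf G\bar z)-\frac\rho2\big(\|x_1\|^2+\|x_2\|^2\big)\Big)dx_2\,dx_1 .\tag{29}$$

Integrating over $x_2$ and using $\det\mathsf M>0$ shows that this is the mean of $g(x_1)e^{-\rho\|x_1\|^2/2}$ under $\mathcal N(x_*,\rho(\mathsf M^T\mathsf M)^{-1})$. It has modulus at most 1 and tends to $g(x_*)$ as $\rho\downarrow0$. By dominated convergence, its expectation tends to $\mathbb E\exp(-s\|\bar\theta^a-\theta^a\|^2)$. The expectation may be taken inside the integrals, because $|g|\le1$ and $\det\mathsf M$ is a polynomial in $Z$.

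Write $x_j=\operatorname{vec}X_j$, with $X_j$ of size $n\times q$, so that $\mathbf Zx_j=\operatorname{vec}(ZX_j)$. For orthogonal $O$, the matrix $ZO$ has the law of $Z$ and gives the same $\mathsf S$. The expected integrand is therefore invariant under $(X_1\ X_2)\mapsto O(X_1\ X_2)$.

Let $\ell=\min(n,2q)$. Successive polar coordinates in the columns reduce $(X_1\ X_2)$ to an upper triangular $\ell\times2q$ matrix $\Delta=(\Delta_1\ \Delta_2)$ with positive diagonal, followed by zero rows. The Jacobian factor is

$$\mathcal J(\Delta)=\prod_{j=1}^{\ell}\frac{2\pi^{(n-j+1)/2}}{\Gamma((n-j+1)/2)}\,\Delta_{jj}^{\,n-j}.$$

Only the first $\ell$ columns of $Z$, denoted $Z_1$, now appear in the exponent. Its random part is $-\Lambda$, where

$$\Lambda=s\big\|\mathsf D\bar z-\theta^a+\mathsf B\operatorname{vec}(Z_1\Delta_1)\big\|^2-i\operatorname{vec}(Z_1\Delta_2)^T\big(\mathsf J\operatorname{vec}(Z_1\Delta_1)-\mathsf G\bar z\big).$$

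Since the last entry of $\bar z$ is 1, $\Lambda$ is a quadratic form in the Gaussian vector $(\operatorname{vec}Z_1,\bar z)$. Its real part is nonnegative.

The other $n-\ell$ columns occur only in the determinant. Put $\mathsf U=\begin{pmatrix}0&\mathsf J\\-\mathsf J^T&0\end{pmatrix}$. Then

$$\det(I+\mathsf J\mathbf S)=\operatorname{pf}(\mathsf U,\Omega\otimes\mathsf S),$$

because both sides are polynomials with the same square and both equal 1 at $\mathsf S=0$. Equation 6, with $V=\Omega\otimes Z_1Z_1^T/n$, now averages over these $n-\ell$ columns.

For small $\mathbf t$, put $\hat Z=I_{2q}\otimes Z_1$ and define the antisymmetric matrix $\mathsf U_{\mathbf t}=(I-\mathsf U(\mathbf t\otimes\Pi))^{-1}\mathsf U$. Then

$$\operatorname{pf}\big(\mathsf U,\mathbf t\otimes\Pi+\Omega\otimes Z_1Z_1^T/n\big)=\operatorname{pf}(\mathsf U,\mathbf t\otimes\Pi)\,\operatorname{pf}\big(\hat Z^T\mathsf U_{\mathbf t}\hat Z,\Omega\otimes I_\ell/n\big).$$

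Indeed, the squares agree by Sylvester's determinant identity, and the two polynomials in $Z_1$ have the same nonzero value at $Z_1=0$. Consequently, $\mathbb E[\det(I+\mathsf J\mathbf S)e^{-\Lambda}]$ equals

$$\Psi_s(\Delta)=\operatorname{pf}(\Omega,\partial_{\mathbf t}/n)^{n-\ell}\Big\{\operatorname{pf}(\mathsf U,\mathbf t\otimes\Pi)\;\mathbb E\Big[\operatorname{pf}\big(\hat Z^T\mathsf U_{\mathbf t}\hat Z,\Omega\otimes I_\ell/n\big)e^{-\Lambda}\Big]\Big\}\Big|_{\mathbf t=0}.\tag{30}$$

The matrix $\hat Z^T\mathsf U_{\mathbf t}\hat Z$ has order at most $4q^2$, and its entries are quadratic forms in $Z_1$. The expectation in Eq. 30 is thus a sum of expressions given in closed form by Eq. 8. The number of terms is bounded in terms of $q$ alone. The differential operator has order at most $qn$ in $q(2q-1)$ variables, so for fixed $N_t$ it involves only polynomially many Taylor coefficients. We have proved the following.

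**Theorem 3** *Consider the EnKF in Eq. 2 with $N_e\ge2$, arbitrary $F_k$ and $H_k$, and covariances $C_0^a\ge0$, $C_k^m\ge0$ and $R_k>0$. Let $q=2^{N_t}-1$. For $\operatorname{Re}s\ge0$,*

$$\mathbb E\,e^{-s\|\bar\theta_{N_t}^a-\theta_{N_t}^a\|^2}=\lim_{\rho\downarrow0}\Big(\frac n{2\pi}\Big)^{qn}\int e^{\,in\operatorname{tr}(\Delta_2^T\Delta_1)-\frac\rho2\operatorname{tr}(\Delta^T\Delta)}\,\Psi_s(\Delta)\,\mathcal J(\Delta)\,d\Delta ,\tag{31}$$

*where $\Psi_s$ is the elementary function determined by Eqs. 8, 28 and 30. The integral runs over upper triangular $\min(n,2q)\times2q$ matrices with positive diagonal and converges absolutely for each $\rho>0$. Its dimension is at most $q(2q+1)$, whatever the values of $M$, $N_d$ and $N_e$. The distribution function follows by the inversion in Eq. 25.*

## 4 Examples

In this section we consider a single update with $\alpha_f=\alpha_d=0$.

### 4.1 Example 1

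Let $R=0$ and put $\lambda=\delta^T\Sigma^{-1}\delta$. Then $r=0$ and $b=\delta^Tw$, and $Q$ is a constant multiple of $b^2$. Hence

$$f(w\mid\delta)\propto a^{-(n+1)/2}\,b^{(n-p+1)/2}\,e^{-n\lambda/(2b)}.$$

By scaling, the integral of $a^{-(n+1)/2}$ over the hyperplane $\delta^Tw=b$ is proportional to $b^{p-n-2}$. The density of $b$ is therefore proportional to $b^{-(n-p+1)/2-1}e^{-n\lambda/(2b)}$, which means that $n\lambda/b\sim\chi^2_{N_e-N_d}$. Equation 19 becomes

$$P\big(\|\bar\theta^a-\theta^a\|^2<\varepsilon\big)=\int_0^\infty p_{\chi^2_{N_e-N_d}}(z)\,P\big(\|\xi\|^2<z\varepsilon/\lambda\big)\,dz .\tag{32}$$

This is Theorem 2 of [16], except that $N_e-N_d+1$ degrees of freedom are printed there. The difference arises in Eq. 25 of that paper. The Wishart matrix has $N_e-1$ degrees of freedom, so the general rule in its Eq. 23 gives $N_e-N_d$.

### 4.2 Example 2

A single noisy measurement provides a direct check of Eq. 18. For $p=1$, Eq. 16 reduces to $Q=a\delta v$, so $Q/(ab)=\delta/w$. Let $f_S$ be the density of $S\sim\Sigma\chi_n^2/n$. The density in Eq. 4 is $f_S(v/w)/|w|$, and therefore

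$$f(w\mid\delta)=f_S(\delta/w-R)\,|\delta|/w^2 .$$

This agrees with the change of variables $w=\delta/(S+R)$.

### 4.3 Example 3

Measurement errors change the type of the tail. Suppose that $C_\perp\neq0$, and let $\sigma_1^2$ be its largest eigenvalue. For $R=0$, Eq. 32 and dominated convergence show that $P(\|\bar\theta^a-\theta^a\|^2>\varepsilon)$ is asymptotic to a positive multiple of $\varepsilon^{-(N_e-N_d)/2}$.

For $R>0$, the set $\{b>0\}$ is a bounded ellipsoid. On it, $r$ is bounded, $f$ is positive by Eq. 17, and $b$ has the maximum $b_*=\delta^TR^{-1}\delta/4$. In the representation of Eq. 19, the error norm differs from $\sqrt{b/n}\,\|\xi\|$ by at most a constant.

We always have $b\le b_*$, and $P(b>b')>0$ for every $b'<b_*$. Since $\xi$ is independent of $b$ and $\log P(\|\xi\|^2>x)\sim-x/(2\sigma_1^2)$, it follows that

$$\lim_{\varepsilon\to\infty}\frac1\varepsilon\log P\big(\|\bar\theta^a-\theta^a\|^2>\varepsilon\big)=-\frac{2(N_e-1)}{\sigma_1^2\,\delta^TR^{-1}\delta}.$$

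Thus the formula for exact measurements overstates the far tail for every $R>0$, however small.

## 5 Summary and outlook

The distribution found in [16] covers one update with exact measurements, an exact ensemble mean and $N_e>N_d+1$. For linear Gaussian problems, Theorems 1 and 2 allow measurement errors and random means, and they admit every ensemble size $N_e\ge2$ when $R>0$. The characteristic function of the squared error norm is a triple integral. The same integral describes a square root filter without model errors at every time. Theorem 3 covers the EnKF with perturbed data and model errors over any number of steps, for positive definite measurement error covariances.

The integrals in Theorems 2 and 3 are oscillatory, and we have not studied their numerical evaluation. The bound on the dimension in Theorem 3 is 3, 21 and 105 for one, two and three steps, and it grows like $4^{N_t}$. Whether a representation with polynomial growth exists remains open. Localization and nonlinear models are not covered.
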